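\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Deciding Controllability of Kronecker Product Networks\\ from Their Factors Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complexity of deciding whether a Kronecker product network is controllable is determined, where the network is given by its factors and the number of factors is part of the input. The problem is shown to be PSPACE-complete. It remains so when every factor is undirected, has at most three nodes, has polynomially bounded positive integer weights, and is driven at all nodes but one. It also remains so for unweighted simple graphs of unrestricted size, each driven at all nodes but one. For factors with at most two nodes and driver-node inputs, the problem is coNP-complete. If an input may be attached to two nodes, hardness holds for directed cycles regardless of their nonzero weights, so that structural controllability with respect to the factor weights is PSPACE-complete as well. Finally, PSPACE-completeness is obtained for Laplacian multi-agent systems on Kronecker and Cartesian products of weighted graphs.
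\end{abstract}

\section{Introduction}
A linear system is controllable if its inputs can steer it between any two states. When the system matrices are written out in full, this property is characterized by the Kalman rank condition or the PBH test \cite{hautus}, and it can be decided in polynomial time.

For networks, one would like criteria that exploit the way in which the system is built. Graph-theoretic criteria for generic weights were given in \cite{lin,liu}, and spectral criteria for fixed weights in \cite{yuan}. Hardness results for linear systems mostly concern design problems, such as choosing a smallest set of driver nodes \cite{olshevsky}; see \cite{blondel} for a survey of complexity in control.

Product networks are natural candidates for efficient tests, because their spectra are known from those of their factors. Cartesian products were studied in \cite{cartesian}, grids in \cite{grid}, and single-input Laplacian dynamics on several products of two graphs in \cite{andelic}. For Kronecker products, a sufficient condition under diagonalizability was given in \cite{chapman}, and sufficient conditions for structural controllability in \cite{doost}. The work closest to this paper is that of Hao, Wang, Duan and Chen \cite{hao}, who obtained a necessary and sufficient condition for two arbitrary factors. They emphasized that examining the factors is cheaper than examining the product, and observed that more factors can be handled by repeated composition. Products of many very small graphs are indeed used to model large networks \cite{leskovec}. However, repeated composition makes one of the two factors exponentially large. Is there a test whose cost is polynomial in the total size of the factors? To the best of our knowledge, this question has not been studied.

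Reachability in succinctly described graphs and products of automata, and singularity of succinctly described matrices, are known to be PSPACE-complete \cite{succinct,kozen,grenet}. Those results use descriptions that can express a step of a computation, namely circuits or sums of Kronecker products. In a single Kronecker product the factors do not interact. Reachability in such a graph is even in NP, since one can guess the length of a walk in binary and check it in each factor. The evident source of difficulty is the coincidence of two products of eigenvalues. This resembles the equal-subset-sum problem \cite{boas,woeginger} and suggests only coNP-hardness.

In this paper, controllability is shown to be much harder than these observations suggest, unless NP $=$ PSPACE. There are four contributions. First, the problem is proved PSPACE-complete, even for weighted undirected factors with at most three nodes, and even for unweighted simple graphs of unrestricted size. In both cases, each factor has just one undriven node. Second, with driver-node inputs the problem is coNP-complete for factors with at most two nodes, which locates the change in complexity at three nodes. Third, when an input may be attached to two nodes, hardness is proved for products of directed cycles whose controllability does not depend on the nonzero weights at all. Fourth, PSPACE-completeness is extended to Laplacian dynamics on weighted Kronecker and Cartesian products.

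Section \ref{s2} collects the tools, and Section \ref{s3} states the decision problem. Its complexity is determined in Section \ref{s4}. Section \ref{s5} treats multi-agent systems, and Section \ref{s6} concludes the paper.

\section{Notations and Preliminaries}\label{s2}

\subsection{Notations}
Eigenvectors are left eigenvectors, written as rows, and $e_i$ is the $i$th coordinate row vector. An eigenvector $\xi$ of $A$ is \emph{hidden} if $\xi B=0$. By the PBH test, $(A,B)$ is controllable if and only if it has no hidden eigenvector. The symbol $[P]$ equals $1$ if the statement $P$ holds, and $0$ otherwise. Hardness refers to polynomial-time many-one reductions. Since PSPACE is closed under complement, it suffices to reduce its languages to uncontrollability.

\subsection{Faces and Face Systems}
A word $x\in\{0,1,*\}^m$ represents the face of the cube $\{0,1\}^m$ on which the starred coordinates are free. The indicator vector of this face is
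\[
\chi_x=\chi_{x_1}\otimes\cdots\otimes\chi_{x_m},\qquad
\chi_0=[1,0],\quad \chi_1=[0,1],\quad \chi_*=[1,1],
\]
with $\chi_x=1$ if $m=0$. Words without a star are vertices, and words with one star are edges. The \emph{code} of $x$ is the list of the $3m$ bits $[x_j=s]$, $s\in\{0,1,*\}$.

\begin{definition}
A \emph{face system} consists of ternary variables $x_1,\dots,x_m\in\{0,1,*\}$, a list $y$ of binary variables called bits, and \emph{forms} $F_1,\dots,F_q$. Each form is an integer affine function of the bits and the indicators $[x_j=s]$. A \emph{level set} is the set of all assignments $z=(x,y)$ at which $(F_1,\dots,F_q)$ takes one given value. The system is \emph{degenerate} if the family $(\chi_x)_{(x,y)\in\Omega}$ is linearly dependent for some level set $\Omega$.

The system is \emph{sparse} if each variable occurs in at most ten forms, the coefficients of the bits and indicators lie in $[-3,3]$, and changing a single variable always changes some form.
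\end{definition}

For instance, the system with the single form $[x_1=*]+[x_2=*]$ is degenerate. One of its level sets consists of the four edges of a square, and $\chi_{0*}+\chi_{1*}=\chi_{*0}+\chi_{*1}$.

\subsection{Useful Lemmas}

\begin{lemma}\label{cycle}
The indicator vectors of a set of distinct edges of the cube are linearly dependent if and only if the set contains a cycle.
\end{lemma}
\begin{proof}
A cycle in the cube has even length, so the alternating sum of its edges vanishes. Conversely, the edges with nonzero coefficients in a linear relation form a graph with no vertex of degree one. Such a graph contains a cycle.
\end{proof}

\begin{lemma}\label{split}
Replace a bit of a face system by copies $y_1,\dots,y_t$, one for each form in which it occurs, and add the forms $y_i-y_{i+1}$, $1\le i<t$. The new system is degenerate if and only if the old one is.
\end{lemma}
\begin{proof}
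Duplicating the bit maps each old level set injectively into a new one. Between two assignments in a new level set, all copies change by the same amount. Hence keeping only $y_1$ maps each new level set injectively into an old one. Neither map changes $x$.
\end{proof}

The next lemma combines two known techniques. One is reversible simulation: every language in PSPACE is decided by a deterministic polynomial-space Turing machine in which each configuration has at most one predecessor \cite{bennett,lmt}. The other is the embedding of paths in a cube used in \cite{rubinstein}.

\begin{lemma}\label{gamma}
Let $\mathcal L\in\mathrm{PSPACE}$. From a string $\omega$, one can compute in polynomial time Boolean circuits describing a digraph $\Gamma$ on $\{0,1\}^r$, and one marked arc of $\Gamma$, with the following properties.
\begin{enumerate}
\item Every arc joins two adjacent vertices of the cube. Each vertex has at most one successor and at most one predecessor, and the circuits compute them or report their absence.
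\item Every directed cycle contains the marked arc, and a directed cycle exists if and only if $\omega\in\mathcal L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a reversible machine for $\mathcal L$ whose accepting configurations have no successor. Encode the configurations within its space bound by $h$ bits, and let $c_0$ be the initial one. Define a digraph $\Gamma_0$ on the triples $(c,t,\eps)$, where $0\le t<2^h$ and $\eps\in\{0,1\}$, by the arcs
\begin{itemize}
\item $(c,t,0)\to(c',t+1,0)$ and $(c',t+1,1)\to(c,t,1)$, for each step $c\to c'$ and each $t<2^h-1$;
\item $(c,t,0)\to(c,t,1)$, for each accepting $c$;
\item $(c_0,0,1)\to(c_0,0,0)$.
\end{itemize}
All in-degrees and out-degrees are at most one. The counter $t$ is strictly monotone while $\eps$ is fixed. Every cycle therefore uses the last arc and then follows an accepting run from $c_0$. Conversely, an accepting run has fewer than $2^h$ steps and gives a cycle.

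Regard the vertices of $\Gamma_0$ as binary strings, and replace each arc $a\to b$ by the path
\[
(a,a,0)\to\cdots\to(a,b,0)\to(a,b,1)\to\cdots\to(b,b,1)\to(b,b,0),
\]
where differing bits are changed one at a time from left to right. An interior vertex ending in $0$ determines $a$, and one ending in $1$ determines $b$. In either case it determines the arc. No interior vertex has the form $(a',a',0)$. Thus the resulting digraph $\Gamma$ is a subdivision of $\Gamma_0$ together with isolated vertices, and successors and predecessors are computable in polynomial time. Mark any arc of the path that replaces $(c_0,0,1)\to(c_0,0,0)$.
\end{proof}

\begin{lemma}\label{regular}
Let $d$ be a positive multiple of $4$, and let $N>2d$ be even. A simple $d$-regular graph $\mathcal H(N,d)$ on $N$ nodes with nonsingular adjacency matrix can be constructed in time polynomial in $N$.
\end{lemma}
\begin{proof}
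Take the bipartite graph whose biadjacency matrix is the circulant of order $N/2$ with symbol $f(t)=1+t^2+t^3+\cdots+t^d$. It suffices to show that $f$ has no zero on the unit circle. Clearly $f(1)\ne0$. If $|t|=1$ and $f(t)=0$, multiplication by $(t-1)/t$ gives $t^d=2\operatorname{Re}t-1$. This number is real and of modulus one, and $t\ne1$. Hence $t=\pm\mathrm i$ and $t^d=-1$, contradicting $4\mid d$.
\end{proof}

\section{Model Formulation}\label{s3}
For $j=1,\dots,k$, let $\mathcal G_j$ be a weighted digraph on $n_j$ nodes, with rational adjacency matrix $A_j$ and rational input matrix $B_j$. Diagonal entries of $A_j$ are the weights of self-loops. Following \cite{hao}, the Kronecker product network on $n=n_1\cdots n_k$ nodes is
\begin{equation}\label{net}
\dot X=AX+BU,\qquad A=A_1\otimes\cdots\otimes A_k,\qquad B=B_1\otimes\cdots\otimes B_k .
\end{equation}
A factor has \emph{driver-node inputs} if $B_j$ is diagonal with entries in $\{0,1\}$. A node is then \emph{driven} if its entry is $1$, and \emph{undriven} otherwise.

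\begin{definition}
The problem \textsc{Kronecker Controllability} is to decide, given the list $(A_1,B_1),\dots,(A_k,B_k)$, whether the network \eqref{net} is controllable.
\end{definition}

\begin{remark}
For fixed $k$, one can form $A$ and $B$ and apply the Kalman condition in polynomial time. All the hardness results below concern unbounded $k$. They do not conflict with the savings reported in \cite{hao} for two factors.
\end{remark}

\section{Main Results}\label{s4}
An upper bound for arbitrary factors is given first. It is then matched for undirected factors. Afterwards, two-node factors and directed cycles are considered.

\subsection{The factors are arbitrary}

\begin{theorem}\label{upper}
\textsc{Kronecker Controllability} belongs to $\mathrm{PSPACE}$.
\end{theorem}
\begin{proof}
Multiplying all factor matrices by a common denominator does not affect controllability, so assume that they are integral. The network is controllable if and only if $\det(KK^T)\ne0$, where $K=[B,AB,\dots,A^{n-1}B]$. Products, powers and determinants of integer matrices have logspace-uniform circuits of polylogarithmic depth \cite{berkowitz,cook}. They are therefore computable in space polylogarithmic in the length of their input \cite{borodin}. Here the explicit pair $(A,B)$ has at most exponential length, and each of its entries can be recomputed from the factors in polynomial time whenever it is read. The total space is polynomial.
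\end{proof}

\subsection{Each factor is undirected and has one undriven node}
Throughout this subsection, $A_j$ is symmetric and $B_j=I-e_1^Te_1$. For an eigenvalue $\lambda$ of $A_j$, let $v_j(\lambda)$ be the orthogonal projection of $e_1$ onto its eigenspace. Define the \emph{support} $\Sigma_j=\{\lambda:v_j(\lambda)\ne0\}$, and put $u_j(\lambda)=v_j(\lambda)B_j$. The following version of the eigenvector criterion of \cite{hao} shows that only the supports matter.

\begin{theorem}\label{criterion}
Suppose that every $A_j$ is symmetric and nonsingular, and that $B_j=I-e_1^Te_1$. The network \eqref{net} is controllable if and only if, for every $\sigma$, the vectors
\begin{equation}\label{uvec}
u_1(\lambda_1)\otimes\cdots\otimes u_k(\lambda_k),\qquad \lambda_j\in\Sigma_j,\quad \lambda_1\cdots\lambda_k=\sigma,
\end{equation}
form a linearly independent family.
\end{theorem}
\begin{proof}
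Let $Z_j=\operatorname{span}\{v_j(\lambda):\lambda\in\Sigma_j\}$. The space $Z=Z_1\otimes\cdots\otimes Z_k$ has the eigenbasis $v_1(\lambda_1)\otimes\cdots\otimes v_k(\lambda_k)$, which $B$ maps to the vectors \eqref{uvec}. So the stated condition says that $Z$ contains no hidden eigenvector. It remains to show that if a hidden eigenvector exists, then one exists in $Z$. Real vectors suffice because $A$ is symmetric.

Since $e_1\in Z_j$, the space $Z_j$ is invariant under both $A_j$ and $B_j$. Its orthogonal complement is a direct sum of eigenlines of $A_j$, on which $B_j$ is the identity. Tensor products of these summands decompose $\mathbb R^n$ into subspaces invariant under $A$ and $B$. A nonzero component of a hidden eigenvector is again hidden. Up to the order of the factors, such a component has the form
\[
\xi\otimes\bigotimes_{j\notin J}\eta_j,\qquad \xi\in\bigotimes_{j\in J}Z_j,
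\]
where $\eta_j$ is an eigenvector of $A_j$ with $\eta_jB_j=\eta_j$. The eigenvalues of the $\eta_j$ are nonzero. Hence $J\ne\emptyset$, and $\xi$ is a hidden eigenvector for the product of the factors in $J$. Replacing each $\eta_j$ by any $v_j(\lambda)$ with $\lambda\in\Sigma_j$ gives a hidden eigenvector in $Z$.
\end{proof}

\begin{corollary}\label{dictionary}
Consider a face system with variables $z_1,\dots,z_k$, and factors as in Theorem \ref{criterion}. Let $\mu_j$ be a bijection from the values of $z_j$ onto $\Sigma_j$.
\begin{enumerate}
\item If the fibers of $z\mapsto\prod_j\mu_j(z_j)$ are the level sets, then the network is uncontrollable if and only if the system is degenerate.
\item If the fibers of $z\mapsto\prod_j|\mu_j(z_j)|$ are the level sets, then the same holds after adding one more factor, a single unweighted edge with one driven node.
\end{enumerate}
\end{corollary}
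\begin{proof}
The left kernel of $B_j$ is spanned by $e_1=\sum_\lambda v_j(\lambda)$. Thus, up to scaling, the only relation among the $u_j(\lambda)$, $\lambda\in\Sigma_j$, is that their sum is zero. In a suitable basis of their span, these vectors are $1,-1$ for a bit, and $\chi_0,\chi_1,-\chi_*$ for a ternary variable. The vector \eqref{uvec} belonging to $(x,y)$ becomes $\pm\chi_x$, which proves the first part.

The additional factor has support $\{1,-1\}$ and changes the vectors only by signs. Given $\sigma$, each assignment with $\prod_j|\mu_j(z_j)|=|\sigma|$ extends in exactly one way to a tuple with product $\sigma$. This proves the second part.
\end{proof}

\begin{example}
Let node $1$ be the only undriven node of each of
\[
A_1=\begin{bmatrix}11&5&2\\5&11&2\\2&2&14\end{bmatrix},\qquad
A_2=\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
A_3=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
The supports are $\{6,12,18\}$, $\{2,4\}$ and $\{1,3\}$. For two of the factors, the only coincidences are $6\cdot4=12\cdot2$ and $6\cdot3=18\cdot1$. Each involves two independent vectors $u_1(\lambda)$, so every product of two different factors is controllable. However, $6\cdot4\cdot3=12\cdot2\cdot3=18\cdot4\cdot1$ and $\chi_0+\chi_1=\chi_*$. The product of all three is therefore uncontrollable.
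\end{example}

The next theorem is the main step. It is easy to write forms whose common zeros describe a computation. But a coincidence of eigenvalues only makes the forms \emph{agree} at several assignments; it does not make them vanish. The construction must also exclude false dependencies in exponentially many other level sets. For this purpose, two circuits are switched on alternately. Each is evaluated on the difference of two assignments, in which the unknown values of the forms cancel.

\begin{theorem}\label{core}
Let $\mathcal L\in\mathrm{PSPACE}$. From a string $\omega$, one can compute in polynomial time a sparse face system that is degenerate if and only if $\omega\in\mathcal L$.
\end{theorem}
\begin{proof}
\emph{Step 1: two sets of edges.}
Take $\Gamma$ from Lemma \ref{gamma}. Put $m=2r$, $J_0=\{1,\dots,r\}$ and $J_1=\{r+1,\dots,2r\}$. For each arc $a\to b$ of $\Gamma$, place the edge joining $(a,a)$ and $(b,a)$ in a set $M_0$, and the edge joining $(b,a)$ and $(b,b)$ in a set $M_1$. These edges form a subdivision of $\Gamma$. As all in-degrees and out-degrees of $\Gamma$ are at most one, $M_0\cup M_1$ contains a cycle if and only if $\omega\in\mathcal L$.

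A word in $M_\eps$ has its star in $J_\eps$, so $M_0\cap M_1=\emptyset$. Moreover, the position of the star can be computed from the letters in $J_{1-\eps}$. One uses the successor circuit for $\eps=0$ and the predecessor circuit for $\eps=1$.

For each $\eps\in\{0,1\}$, construct a circuit $C_\eps$ of two-input NAND gates. Its input wires are indexed by the pairs $(j,s)$, where $1\le j\le m$ and $s\in\{0,1,*\}$. It has the following distinguished wires:
\begin{itemize}
\item a wire $o_\eps$, which equals $1$ exactly when the input is the code of a word in $M_\eps$;
\item for each $j\in J_\eps$, a wire $\nu_j$, which equals $[x_j=*]$ on the code of each $x\in M_\eps$, and is computed by a subcircuit reading only the inputs $(i,1)$ with $i\in J_{1-\eps}$.
\end{itemize}

\emph{Step 2: the face system.}
The ternary variables are $x_1,\dots,x_m$. There is a bit $\pi$, called the \emph{phase}. Write $\pi_1=\pi$ and $\pi_0=1-\pi$. Each wire $g$ of either circuit has a bit $y_g$, and each gate $g$ has a further bit $h_g$. Each of these bits $b$ has a partner bit $\bar b$. The bit $y_g$ of the input wire $g=(j,s)$ of $C_\eps$ is also written $c^\eps_{js}$. Finally, there are bits $t^\eps_{js}$ without partners. For both values of $\eps$, the forms are
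\begin{align}
&b+\bar b-\pi_\eps &&\text{for each bit $b=y_g$ or $b=h_g$ of $C_\eps$},\tag{F1}\\
&y_{g_1}+y_{g_2}+2y_g+h_g-3\pi_\eps &&\text{for each gate $g=\mathrm{NAND}(g_1,g_2)$ of $C_\eps$},\tag{F2}\\
&y_{o_\eps}-\pi_\eps, &&\tag{F3}\\
&[x_j=s]-c^0_{js}-c^1_{js} &&\text{for all $j,s$},\tag{F4}\\
&[x_j=s]+\pi_\eps-2c^\eps_{js}-t^\eps_{js} &&\text{for all $j,s$},\tag{F5}\\
&c^\eps_{j0}+c^\eps_{j1}-\pi_\eps &&\text{for $j\in J_{1-\eps}$},\tag{F6}\\
&[x_j=*]-y_{\nu_j} &&\text{for $j\in J_\eps$}.\tag{F7}
\end{align}
Each ternary variable occurs in ten forms, and (F4) distinguishes its three values. Applying Lemma \ref{split} to every bit therefore gives a sparse system. It suffices to analyze the system as displayed.

\emph{Step 3: a cycle gives a dependency.}
Given $x\in M_\eps$, set $\pi=\eps$ and give the wires of $C_\eps$ their values on the code of $x$. The bits $h_g$ and the partners in $C_\eps$ can then be chosen to make (F1) and (F2) zero. Set all wire bits, bits $h_g$ and partners of $C_{1-\eps}$ to zero. Put $t^\eps_{js}=1-[x_j=s]$ and $t^{1-\eps}_{js}=[x_j=s]$. All forms vanish at this assignment. Thus all words of $M_0\cup M_1$ occur in one level set. If $\omega\in\mathcal L$, the system is degenerate by Lemma \ref{cycle}.

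For the converse, fix an arbitrary level set. Below, $\Delta$ denotes the difference between two of its assignments, so that $\Delta F=0$ for every form $F$. For bits $b,b'$, the equation $2\Delta b+\Delta b'=0$ forces $\Delta b=\Delta b'=0$. Hence (F5) and (F2) give, whenever $\Delta\pi=0$,
\begin{align}
\Delta[x_j=s]=0&\ \Longrightarrow\ \Delta c^\eps_{js}=\Delta t^\eps_{js}=0\quad(\eps=0,1),\label{rigid1}\\
\Delta y_{g_1}=\Delta y_{g_2}=0&\ \Longrightarrow\ \Delta y_g=\Delta h_g=0.\label{rigid2}
\end{align}

\emph{Step 4: distinct assignments of the same phase have disjoint faces.}
Suppose that $(x,y)$ and $(x',y')$ have the same phase and that the faces $x,x'$ meet. Then $\{x_j,x'_j\}\ne\{0,1\}$ for every $j$, so at least one of $\Delta[x_j=0]$ and $\Delta[x_j=1]$ is zero. Take either $\eps$ and any $j\in J_{1-\eps}$. By \eqref{rigid1}, one of $\Delta c^\eps_{j0}$ and $\Delta c^\eps_{j1}$ is zero, and by (F6) both are. Induction with \eqref{rigid2} gives $\Delta y_{\nu_i}=0$ for all $i\in J_\eps$.

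By (F7), the words $x$ and $x'$ now have their stars in the same positions. Since the faces meet, $x=x'$. Then \eqref{rigid1}, \eqref{rigid2} and (F1) give $y=y'$.

\emph{Step 5: assignments of opposite phases determine words of $M_0$ and $M_1$.}
Let $z=(x,y)$ have phase $0$ and $z'=(x',y')$ have phase $1$. For each $\eps$, orient their difference so that $\Delta\pi_\eps=1$. By (F1), all $\Delta y_g$ and $\Delta h_g$ in $C_\eps$ lie in $\{0,1\}$. By (F2), it follows that $\Delta y_g=\mathrm{NAND}(\Delta y_{g_1},\Delta y_{g_2})$ at every gate. By (F3), $\Delta y_{o_\eps}=1$. The differences are thus an accepting evaluation of $C_\eps$. Consequently, there are words $w^0(z,z')\in M_0$ and $w^1(z,z')\in M_1$ with
\begin{equation}\label{words}
[w^0_j=s]=c^0_{js}(z)-c^0_{js}(z'),\qquad [w^1_j=s]=c^1_{js}(z')-c^1_{js}(z).
\end{equation}
By (F4), $[x_j=s]-[x'_j=s]=[w^0_j=s]-[w^1_j=s]$ for all $s$. Therefore
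\begin{equation}\label{compare}
x_j\ne x'_j\ \Longrightarrow\ (w^0_j,w^1_j)=(x_j,x'_j),\qquad
x_j=x'_j\ \Longrightarrow\ w^0_j=w^1_j .
\end{equation}

\emph{Step 6: a dependency gives a cycle.}
Let $D$ be a minimal subset of the level set whose vectors $\chi_x$ are dependent. By Step 4, both phases occur in $D$. Any two of $\chi_0,\chi_1,\chi_*$ are independent. If a coordinate $x_j$ took exactly two values on $D$, the linear relation would split into two smaller ones. So each coordinate either takes all three values on $D$ or is constant on $D$.

Suppose that $x_j$ takes all three values. Then $(w^0_j,w^1_j)=(x_j,x'_j)$ for all $z,z'\in D$ of phases $0,1$. Indeed, otherwise \eqref{compare} gives a pair with $x_j=x'_j=s$ and $w^0_j=w^1_j=s'\ne s$. Choose $z''\in D$ whose $j$th letter is the third letter $s''$. If $z''$ has phase $0$, then \eqref{rigid1} gives $c^0_{js'}(z'')=c^0_{js'}(z)$, so $w^0_j(z'',z')=s'$ by \eqref{words}. But \eqref{compare} gives $w^0_j(z'',z')=s''$, a contradiction. If $z''$ has phase $1$, the same argument applies to $c^1_{js'}$ and $w^1_j(z,z'')$.

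Suppose instead that $x_j$ is constant. By \eqref{rigid1}, each $c^\eps_{js}$ depends only on the phase on $D$. By \eqref{words} and \eqref{compare}, $w^0_j=w^1_j$ is then one letter $s_j$, the same for all pairs.

For $(x,y)\in D$, let $\tilde x$ be obtained from $x$ by overwriting each constant coordinate $j$ with $s_j$. The last two paragraphs show that $\tilde x\in M_\eps$, where $\eps$ is the phase of $(x,y)$. The words $\tilde x$ are distinct, by Step 4 within one phase and by $M_0\cap M_1=\emptyset$ across phases. Replacing a common nonzero tensor factor by another preserves linear relations. Hence the vectors $\chi_{\tilde x}$ are dependent. By Lemma \ref{cycle}, $M_0\cup M_1$ contains a cycle, and so $\omega\in\mathcal L$.
\end{proof}

It remains to realize a sparse face system by graphs. Denote all its variables by $z_1,\dots,z_k$, and write
\[
F_l(z)=\mathrm{const}+\sum_{j=1}^k f_{jl}(z_j),\qquad \min_s f_{jl}(s)=0 .
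\]
Then $0\le f_{jl}\le6$. With $p_l$ the $l$th prime, define
\begin{equation}\label{lambda}
\lambda_j(s)=\prod_{l=1}^q p_l^{\,f_{jl}(s)} .
\end{equation}
By sparsity, for each $j$ these are distinct positive integers bounded by $p_q^{60}$, which is polynomial in $q$. By unique factorization, the fibers of $z\mapsto\prod_j\lambda_j(z_j)$ are the level sets. This stays true if each $\lambda_j$ is multiplied by its own positive constant.

\begin{theorem}\label{three}
\textsc{Kronecker Controllability} is $\mathrm{PSPACE}$-complete. This holds even when every factor is a connected undirected graph with self-loops on at most three nodes, has positive integer weights written in unary, and is driven at all nodes but one.
\end{theorem}
\begin{proof}
Membership is Theorem \ref{upper}. For hardness, take the system of Theorem \ref{core}. If the numbers \eqref{lambda} of a variable are $\alpha>\beta$, or $\alpha>\beta>\gamma$, assign to it the matrix
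\begin{equation}\label{small}
3\begin{bmatrix}\alpha+\beta&\alpha-\beta\\ \alpha-\beta&\alpha+\beta\end{bmatrix}
\quad\text{or}\quad
\begin{bmatrix}
2\alpha+\beta+3\gamma&2\alpha+\beta-3\gamma&2\alpha-2\beta\\
2\alpha+\beta-3\gamma&2\alpha+\beta+3\gamma&2\alpha-2\beta\\
2\alpha-2\beta&2\alpha-2\beta&2\alpha+4\beta
\end{bmatrix},
\end{equation}
respectively. These are instances of the construction of Soules \cite{soules}. Their entries are positive integers of polynomial size.

The first matrix has eigenvectors $[1,1]$ and $[1,-1]$, with eigenvalues $6\alpha$ and $6\beta$. The second has eigenvectors $[1,1,1]$, $[1,1,-2]$ and $[1,-1,0]$, with eigenvalues $6\alpha$, $6\beta$ and $6\gamma$. Every eigenvector has a nonzero first entry, so the support is the whole spectrum. The first part of Corollary \ref{dictionary} applies with $\mu_j=6\lambda_j$.
\end{proof}

\begin{remark}
Every factor in \eqref{small} is controllable, diagonalizable and nonsingular, and has a known integer eigenbasis. Even for such factors, no necessary and sufficient condition can be evaluated in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. Neither controllability nor uncontrollability has short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{PSPACE}$. Since $A$ is positive definite here, stabilizability is PSPACE-hard too. The same holds for observability by duality.
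\end{remark}

Weights and self-loops can be removed at the price of larger factors.

\begin{theorem}\label{unweighted}
\textsc{Kronecker Controllability} is $\mathrm{PSPACE}$-complete when every factor is a connected unweighted simple graph, driven at all nodes but one.
\end{theorem}
\begin{proof}
Join a new node $1$ to all nodes of the disjoint union of $\mathcal H(N_i,d_i)$, $1\le i\le t$, where $t\in\{1,2\}$. Suppose that the equation
\begin{equation}\label{secular}
\lambda=\sum_{i=1}^t\frac{N_i}{\lambda-d_i}
\end{equation}
has $t+1$ distinct nonzero roots. For each root $\lambda$, the vector equal to $1$ at node $1$ and to $1/(\lambda-d_i)$ on $\mathcal H(N_i,d_i)$ is an eigenvector. These vectors span the space of vectors constant on each $\mathcal H(N_i,d_i)$, which contains $e_1$. Hence the support is the set of roots. On the orthogonal complement of that space, the adjacency matrix acts as that of the disjoint union. The graph is therefore nonsingular by Lemma \ref{regular}.

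For a bit whose numbers \eqref{lambda} are $\alpha>\beta$, take $t=1$, $d_1=4(\alpha-\beta)$ and $N_1=16\alpha\beta$. Lemma \ref{regular} applies, and the roots of \eqref{secular} are $4\alpha$ and $-4\beta$.

For a ternary variable, double its numbers to obtain even integers $\alpha>\beta>\gamma>0$. Put
\[
P(\lambda)=(\lambda-\alpha)(\lambda-\beta)(\lambda+\gamma),\qquad \theta_1=\alpha-1,\qquad \theta_2=\beta-\gamma+1 .
\]
Then $0<\theta_2<\beta<\theta_1<\alpha$, so $P(\theta_1)<0<P(\theta_2)$. Also, $\theta_1+\theta_2$ is the sum of the roots of $P$. Partial fractions give
\[
\frac{P(\lambda)}{(\lambda-\theta_1)(\lambda-\theta_2)}
=\lambda-\frac{\kappa_1}{\lambda-\theta_1}-\frac{\kappa_2}{\lambda-\theta_2},
\qquad \kappa_i=\frac{|P(\theta_i)|}{\theta_1-\theta_2}.
\]
Set $\tau=4\alpha(\theta_1-\theta_2)$, $d_i=\tau\theta_i$ and $N_i=\tau^2\kappa_i=4\alpha\tau|P(\theta_i)|$. Then $4\mid d_i$, and $N_i$ is even and exceeds $2d_i$. The roots of \eqref{secular} are $\tau\alpha$, $\tau\beta$ and $-\tau\gamma$.

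All these graphs have polynomial size, and the absolute values in each support are proportional to the numbers \eqref{lambda}. The result follows from the second part of Corollary \ref{dictionary} and Theorems \ref{upper} and \ref{core}.
\end{proof}

\subsection{Each factor has at most two nodes}
The next result shows that the bound of three nodes in Theorem \ref{three} cannot be lowered unless $\mathrm{coNP}=\mathrm{PSPACE}$. Its hardness part is a multiplicative variant of the equal-subset-sum problem \cite{boas,woeginger}.

\begin{theorem}\label{two}
For weighted digraphs with at most two nodes and driver-node inputs, \textsc{Kronecker Controllability} is $\mathrm{coNP}$-complete. Hardness holds for undirected factors with positive integer weights written in unary.
\end{theorem}
\begin{proof}
\emph{Hardness.} It is NP-complete to decide, given triples of Boolean variables, whether some assignment makes exactly one variable of each triple true \cite{schaefer}. Take the face system with no ternary variables, with bits $\pi,y_i,t_i$, and with the forms
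\[
2y_i+t_i-\pi\quad\text{for each variable $i$},\qquad
y_a+y_b+y_c-\pi\quad\text{for each triple $\{a,b,c\}$}.
\]
It is degenerate if and only if the forms vanish on a nonzero difference vector with entries in $\{-1,0,1\}$. If $\Delta\pi=0$, the first forms force this vector to be zero. Otherwise one may assume $\Delta\pi=1$. The first forms then allow exactly $(\Delta y_i,\Delta t_i)=(0,1)$ or $(1,-1)$, and the others say that $(\Delta y_i)$ is a satisfying assignment. Apply Lemma \ref{split} to every bit, and realize the system by the first matrix in \eqref{small}.

\emph{Membership.} The network is uncontrollable if some factor is. It is also uncontrollable if one factor is singular and another has an undriven node, as observed in \cite{hao}: a tensor product containing a null vector of the former and that coordinate vector of the latter is hidden. It is controllable if all nodes are driven. Exclude these cases.

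Every fully driven factor $A_j$ is now nonsingular. It can be deleted, because $A_j^tB_j$ is surjective for all $t$. The remaining factors have two nodes and one driver each. If only one remains, the network is controllable. Otherwise all of them are nonsingular.

The product has a single driver, so controllability requires all geometric multiplicities to be one. This is also sufficient. Indeed, every eigenvector is then a tensor product of eigenvectors of the controllable factors, and so is not hidden. Two defective factors give a geometric multiplicity of at least two \cite[Theorem 1]{hao}. With at most one defective factor, $A$ is similar to $\Lambda$ or $J\otimes\Lambda$, where $J$ is a Jordan block and $\Lambda$ is the diagonal form of the product of the diagonalizable factors. Let $\rho_j$ be the ratio of the two eigenvalues of such a factor. The network is uncontrollable if and only if $\Lambda$ has a repeated diagonal entry, that is,
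\begin{equation}\label{relation}
\prod_j\rho_j^{\,a_j}=1\quad\text{for some nonzero vector $a$ with entries in $\{-1,0,1\}$}.
\end{equation}

It remains to verify \eqref{relation} for a given $a$ in polynomial time. Group the factors by the fields generated by their eigenvalues. Two discriminants give the same field exactly when their product is a rational square. Exact arithmetic within each field writes the product as $g_0g_1\cdots g_t$. Here $g_0\in\mathbb Q$, and $g_1,\dots,g_t$ have norm one in distinct quadratic fields.

Let $G$ be the Galois group of the compositum. Each $\phi\in G$ maps $g_i$ to $g_i^{\psi_i(\phi)}$, where $\psi_0=1,\psi_1,\dots,\psi_t$ are distinct characters with values $\pm1$. If $g_0\cdots g_t=1$, orthogonality of characters gives
\[
1=\prod_{\phi\in G}\phi(g_0\cdots g_t)^{\psi_i(\phi)}=g_i^{|G|}.
\]
So each $g_i$ is a root of unity of degree at most two, and hence a twelfth root of unity. The verifier checks this, identifies the roots, and adds their exponents modulo $12$.
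\end{proof}

\subsection{Each factor is a directed cycle with arbitrary weights}
The preceding constructions use carefully chosen eigenvalues. One might hope that the difficulty disappears when only the zero patterns of the $A_j$ and $B_j$ are prescribed. Call a list of patterns \emph{structurally controllable} if \eqref{net} is controllable for some choice of nonzero real entries in the factors. Call it \emph{strongly structurally controllable} if this holds for every choice. The free parameters here are the factor weights, so the product keeps the form \eqref{net}.

The proof below encodes data in cycle positions by the Chinese remainder theorem, a device familiar from unary automata \cite{stockmeyer}.

\begin{theorem}\label{structural}
Let every factor be a directed cycle, and let every column of every $B_j$ have at most two nonzero entries. It is $\mathrm{PSPACE}$-hard to distinguish the networks that are controllable for all nonzero weights from those that are controllable for none. Consequently, for Kronecker products with general input patterns, structural controllability is $\mathrm{PSPACE}$-complete and strong structural controllability is $\mathrm{PSPACE}$-hard.
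\end{theorem}
\begin{proof}
\emph{Step 1: a system of equations.}
Take $\Gamma$ from Lemma \ref{gamma}. Let $W\subseteq\{0,1,*\}^r$ consist of the edges underlying its unmarked arcs, and the vertices lacking a successor or a predecessor. Introduce one complex unknown for each vertex of the cube. For each $x\in W$, impose one homogeneous linear equation, with arbitrary nonzero coefficients on exactly the vertices of the face $x$.

If $\Gamma$ has no cycle, its components are paths, possibly of length zero. After deletion of the marked arc, each piece still contains a vertex of $W$, so all unknowns vanish. If $\Gamma$ has a cycle on $t$ vertices, their unknowns occur in at most $t-1$ equations, which involve no other unknowns. Thus, whatever the coefficients, a nonzero solution exists if and only if $\omega\in\mathcal L$.

\emph{Step 2: the factors.}
Take a Boolean circuit recognizing $W$, arranged as an acyclic digraph of \emph{cells} joined by wires. Each coordinate $j$ has a \emph{letter cell}, with three outgoing wires for the bits $[x_j=s]$. Each \emph{gate} has one or two incoming wires and one or two outgoing wires. A \emph{sink} receives the output wire. By adding redundant gates, assume that every wire lies on a path to the sink. For each letter cell, add an \emph{anchor} cell and a \emph{port} directed from the anchor to the letter cell.

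Call the wires and ports \emph{links}, and assign to them distinct primes $p_l\ge7$ of polynomial size. The factor of a cell is the directed cycle whose length is the product of the primes of its links. There are at most four such primes, so the length is polynomial. A node of the factor is a list of residues modulo these primes. The node is said to \emph{send} its residues on outgoing links and to \emph{receive} those on incoming links.

On wires, the residues $0,1$ are \emph{Boolean}, the residues $-1,2$ are \emph{idle}, and all others are \emph{alarms}. A node of a gate or of the sink is \emph{alarmed} if it receives an alarm. A node of a letter cell is alarmed if its port residue is not $0$ or $1$. Attach inputs as follows, with a separate single-node input for each node in (a)--(d).
\begin{enumerate}
\item[(a)] Node $0$ of each anchor, and node $1$ of the sink.
\item[(b)] Every alarmed node.
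\item[(c)] Every node of a gate or letter cell that sends only idle residues.
\item[(d)] Every node of a gate that receives Boolean residues and sends the correct result on all outgoing wires.
\item[(e)] In each letter cell, one input for each letter $s$. It is attached to the nodes that send the code of $s$ and have port residue in the face $s$. This means two nodes if $s=*$, and one otherwise.
\end{enumerate}

\emph{Step 3: the eigenvectors.}
An arc of the product adds $1$ to every residue. By the Chinese remainder theorem, the product is a disjoint union of directed cycles of length $H=\prod_l p_l$. These cycles are indexed by the \emph{offsets}
\[
\zeta_l=(\text{residue received on $l$})-(\text{residue sent on $l$})\in\mathbb Z/p_l\mathbb Z .
\]
Each goes around the $j$th factor $H/n_j$ times, so all have the same product of weights and hence the same eigenvalues. For each eigenvalue $\sigma$, each cycle supports a one-dimensional eigenspace, spanned by a vector with no zero entry on that cycle. An eigenvector for $\sigma$ is therefore specified by one coefficient per cycle.

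Call a cycle \emph{regular} if all its wire offsets are zero and all its port offsets lie in $\{0,1\}$. The port offsets identify the regular cycles with the vertices of $\{0,1\}^r$.

\emph{Step 4: every other cycle contains a node with its own input.}
Given the offsets, a node on the cycle is specified by the residues sent. Let anchors send $0$, and send idle residues on all wires. If a port offset lies outside $\{0,1\}$, the corresponding letter cell is alarmed. If a wire has offset $\zeta_l\ne0$, then $-1+\zeta_l$ or $2+\zeta_l$ is an alarm. This is because, modulo $p_l\ge7$, the only pair $(a,a+3)$ within $\{-1,0,1,2\}$ is $(-1,2)$. In either case, the idle residues can be chosen so that some cell is alarmed.

Follow a path from that cell to the sink, and change the residues sent along it so that an alarm is received on each of its wires. The cells on the path now use (b), and all others use (a) or (c). The tensor product of these inputs is attached to a single node of the cycle. Hence a hidden eigenvector vanishes on every cycle that is not regular.

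\emph{Step 5: the inputs on regular cycles.}
Consider a column of $B$ whose support meets a regular cycle. It is a choice of one input in each cell. The anchors send $0$, so no letter cell is alarmed. Wire offsets are zero, so by induction no gate is alarmed, and neither is the sink. A gate receiving an idle residue must then use (c). An idle residue on any wire would thus reach the sink, which has no input at an idle residue.

It follows that all letter cells use (e), all gates use (d), and the sink receives $1$. The column is therefore determined by a word $x\in W$, and every $x\in W$ gives exactly one such column. Its support has one node on the cycle of each vertex of the face $x$, and no other node. The conditions for an eigenvector to be hidden are now a system as in Step 1. For every choice of nonzero weights, the network is uncontrollable if and only if $\omega\in\mathcal L$.

Finally, for arbitrary patterns, $\det(KK^T)$ from Theorem \ref{upper} is a polynomial of degree at most $2kn^2$ in the factor weights. If it is not identically zero, it is nonzero at some choice of weights in $\{1,\dots,2kn^2+1\}$. These choices can be enumerated and tested in polynomial space. So structural controllability belongs to PSPACE.
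\end{proof}

\begin{remark}
With driver-node inputs, a product of directed cycles is controllable exactly when each of its cycles contains a driven node. This condition has the form ``for every node there is a shift'' and belongs to $\Pi_2^p$. For cycles, the two-node inputs in Theorem \ref{structural} are therefore necessary unless $\mathrm{PSPACE}=\Pi_2^p$.
\end{remark}

\section{Multi-agent Systems on Product Graphs}\label{s5}

\subsection{Problem Statement}
Let scalar agents be diffusively coupled over a weighted graph $\mathcal G$. Its Laplacian $L(\mathcal G)$ is the diagonal matrix of row sums of the adjacency matrix, minus the adjacency matrix. With driver-node matrices $B_j$, consider
\begin{equation}\label{mas}
\dot X=-L(\mathcal G)X+(B_1\otimes\cdots\otimes B_k)U .
\end{equation}
Here $\mathcal G$ is either the Kronecker product of $\mathcal G_1,\dots,\mathcal G_k$, or their Cartesian product as in \cite{cartesian}. The latter has adjacency matrix $\sum_j I\otimes\cdots\otimes A_j\otimes\cdots\otimes I$.

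\subsection{Complexity of the Controllability Test}

\begin{corollary}
For either product, deciding the controllability of \eqref{mas} from the factors is $\mathrm{PSPACE}$-complete. This holds for connected undirected factors with at most three nodes, self-loops allowed, positive integer weights and one undriven node each. The weights may be written in unary for the Kronecker product, and are written in binary for the Cartesian product.
\end{corollary}
\begin{proof}
Each entry of $L(\mathcal G)$ is computable from the factors in polynomial time, so the proof of Theorem \ref{upper} gives membership.

The matrices \eqref{small} have constant row sums, and so does the adjacency matrix $A$ of either product. Hence $-L(\mathcal G)=A-\rho I$ for some $\rho$, and \eqref{mas} is controllable if and only if $(A,B)$ is. For the Kronecker product, the construction of Theorem \ref{three} applies unchanged.

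For the Cartesian product, replace \eqref{lambda} by
\[
\lambda_j(s)=1+\sum_{l=1}^q f_{jl}(s)\,(6k+1)^l
\]
and use \eqref{small} again. No carries occur in base $6k+1$, so the fibers of $z\mapsto\sum_j\lambda_j(z_j)$ are the level sets. The tensor products of the factor eigenvectors form an eigenbasis of $A$, with eigenvalues $6\sum_j\lambda_j(z_j)$. As in Corollary \ref{dictionary}, their images under $B$ are $\pm\chi_x$ in suitable coordinates. A hidden eigenvector therefore exists exactly when the face system is degenerate, and Theorem \ref{core} gives hardness.
\end{proof}

\section{Conclusions}\label{s6}
Deciding the controllability of a Kronecker product network from an unbounded list of factors has been shown to be PSPACE-complete. With driver-node inputs, hardness already holds for weighted undirected factors with at most three nodes and for unweighted simple graphs, whereas the two-node case is coNP-complete. With inputs attached to at most two nodes, it holds for directed cycles independently of their nonzero weights. Laplacian dynamics on weighted Kronecker and Cartesian products are equally hard. Two cases are not settled by these reductions: Kronecker powers of a single factor, and structural controllability of arbitrary factors with driver-node inputs.

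\begin{thebibliography}{99}\small
\bibitem{andelic} M. An{\dj}eli\'c, M. Brunetti and Z. Stani\'c, Laplacian controllability for graphs obtained by some standard products, \emph{Graphs Combin.} 36 (2020).
\bibitem{bennett} C. H. Bennett, Time/space trade-offs for reversible computation, \emph{SIAM J. Comput.} 18 (1989).
\bibitem{berkowitz} S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, \emph{Inform. Process. Lett.} 18 (1984).
\bibitem{blondel} V. D. Blondel and J. N. Tsitsiklis, A survey of computational complexity results in systems and control, \emph{Automatica} 36 (2000).
\bibitem{borodin} A. Borodin, On relating time and space to size and depth, \emph{SIAM J. Comput.} 6 (1977).
\bibitem{chapman} A. Chapman and M. Mesbahi, Kronecker product of networked systems and their approximates, \emph{Proc. MTNS}, 2014.
\bibitem{cartesian} A. Chapman, M. Nabi-Abdolyousefi and M. Mesbahi, Controllability and observability of network-of-networks via Cartesian products, \emph{IEEE Trans. Automat. Control} 59 (2014).
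\bibitem{cook} S. A. Cook, A taxonomy of problems with fast parallel algorithms, \emph{Inform. Control} 64 (1985).
\bibitem{doost} M. Doostmohammadian and U. A. Khan, Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product, arXiv:1912.03470.
\bibitem{boas} P. van Emde Boas, Another NP-complete partition problem and the complexity of computing short vectors in a lattice, Report 81-04, University of Amsterdam, 1981.
\bibitem{grenet} B. Grenet, P. Koiran and N. Portier, On the complexity of the multivariate resultant, \emph{J. Complexity} 29 (2013).
\bibitem{hao} Y. Hao, Q. Wang, Z. Duan and G. Chen, Controllability of Kronecker product networks, \emph{Automatica} 110 (2019); arXiv:1906.11551.
\bibitem{hautus} M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, \emph{Indag. Math.} 31 (1969).
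\bibitem{kozen} D. Kozen, Lower bounds for natural proof systems, \emph{Proc. FOCS}, 1977.
\bibitem{lmt} K.-J. Lange, P. McKenzie and A. Tapp, Reversible space equals deterministic space, \emph{J. Comput. System Sci.} 60 (2000).
\bibitem{leskovec} J. Leskovec, D. Chakrabarti, J. Kleinberg, C. Faloutsos and Z. Ghahramani, Kronecker graphs: an approach to modeling networks, \emph{J. Mach. Learn. Res.} 11 (2010).
\bibitem{lin} C.-T. Lin, Structural controllability, \emph{IEEE Trans. Automat. Control} 19 (1974).
\bibitem{liu} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'asi, Controllability of complex networks, \emph{Nature} 473 (2011).
\bibitem{grid} G. Notarstefano and G. Parlangeli, Controllability and observability of grid graphs via reduction and symmetries, \emph{IEEE Trans. Automat. Control} 58 (2013).
\bibitem{olshevsky} A. Olshevsky, Minimal controllability problems, \emph{IEEE Trans. Control Netw. Syst.} 1 (2014).
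\bibitem{succinct} C. H. Papadimitriou and M. Yannakakis, A note on succinct representations of graphs, \emph{Inform. Control} 71 (1986).
\bibitem{rubinstein} A. Rubinstein, Inapproximability of Nash equilibrium, \emph{Proc. STOC}, 2015.
\bibitem{schaefer} T. J. Schaefer, The complexity of satisfiability problems, \emph{Proc. STOC}, 1978.
\bibitem{soules} G. W. Soules, Constructing symmetric nonnegative matrices, \emph{Linear Multilinear Algebra} 13 (1983).
\bibitem{stockmeyer} L. J. Stockmeyer and A. R. Meyer, Word problems requiring exponential time, \emph{Proc. STOC}, 1973.
\bibitem{woeginger} G. J. Woeginger and Z. Yu, On the equal-subset-sum problem, \emph{Inform. Process. Lett.} 42 (1992).
\bibitem{yuan} Z. Yuan, C. Zhao, Z. Di, W.-X. Wang and Y.-C. Lai, Exact controllability of complex networks, \emph{Nat. Commun.} 4 (2013).
\end{thebibliography}

\end{document}
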